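# When Error Bars Beat the Square Root: All Optimal Confidence Rates for Adaptive Randomization with Finite-Valued Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-chosen randomization design may estimate a treatment effect without error, but the experimenter must still prove this from the data. We determine the order of the shortest valid confidence interval. There are $T$ cohorts of fixed size, a finite outcome set, and a finite library of designs that includes independent assignment. Coverage is required even when potential outcomes depend on earlier cohorts, and width is measured on i.i.d. cohorts.

Up to an additive $1/T$, every population has optimal width of order $T^{-\kappa}$, and one procedure attains this order for all populations. The exponents that occur are exactly $1$ and the numbers $(1+2\xi)/(2+2\xi)$, where $\xi\ge0$ is rational and every $2^j\xi$, $j\ge0$, has fractional part at most $\xi$. Thus every rational in $[3/4,1]$ occurs, no exponent lies in $(1/2,2/3)$ or $(7/10,5/7)$, and the exponents below $3/4$ form an infinite set whose closure has measure zero. All are realized with centered designs and three outcome values. For potential outcomes fixed in advance, the same rates hold within a logarithmic factor at miscoverage level $\alpha/T$.

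## 1 Introduction

Choosing a precise design and demonstrating its precision are separate tasks. Suppose a registry enrolls pairs of twins who respond identically, and treats one twin in each pair. The estimated effect is then exactly right. Yet the data could equally have come from unrelated people, so the error bar stays wide. To shorten it, the registry must sometimes give both twins the same treatment, and each such check adds error to the estimate.

*When Comparison Is Easier Than Evaluation* (Anonymous, 2027), henceforth the source paper, addresses the first task. It shows that risk differences between centered designs are unbiasedly estimable although absolute risks are not, and it learns a good design from occasional independent reference cohorts. For the second task it gives a confidence sequence (its Theorem 6.2). The clock of that sequence accumulates squared cohort effects (its Proposition C.9). On a population with nonzero effects, the radius is therefore of order at least $T^{-1/2}$, even if the learned design has zero risk. *How far can this be improved by any rule for selecting designs and any interval?*

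The answer depends on how designs check one another. One design may recover the effect provided a structural relation holds. A second may test that relation while relying on another relation, which a third design tests. Some failures produce an observation that should never occur. Others only shift frequencies and take quadratically more data to detect. Chains of these two kinds of test generate the binary digits of a number that determines the optimal rate.

We prove three results for fixed cohort size, finite outcomes, and the coverage requirement of Section 2.

**(i) Optimal width.** An allocation problem determines the optimal width for every population, up to constants and an additive $1/T$. The lower bound covers all adaptive procedures, and the matching procedure does not know the population (Theorems 4.1 and 4.2).

**(ii) The complete list of rates.** Every optimal exponent satisfies an arithmetic condition, and every number satisfying it is realized by a centered library (Theorems 5.1 and 6.1).

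**(iii) Limits at zero risk.** The twin registry has optimal width of order $T^{-3/4}$. Another paired population with a zero-risk design has order $T^{-2/3}$ over centered designs and $T^{-5/7}$ over all designs (Proposition 7.1).

Section 2 states the main theorem, Sections 3 to 6 develop it, and Section 7 treats pairs. Related work and complete proofs are in the appendix.

## 2 Finite-population inference problem

Fix a cohort size $n$ and a finite set $\mathcal X\subset[-1,1]$. A *table* $y=(a,b)\in\mathcal Y=\mathcal X^{2n}$ lists treated and control outcomes and has effect $\tau(y)=n^{-1}\mathbf 1^\top(a-b)$. An assignment $z\in\{-1,1\}^n$ reveals the vector $y_z$, whose $i$th entry is $a_i$ if $z_i=1$ and $b_i$ otherwise. We call $o=(z,y_z)$ the *observation* and write $y\to o$.

A library consists of assignment laws $D_0,\dots,D_H$, where $D_0$ is independent fair assignment. A design is *centered* if $\mathbb EZ=0$. The Horvitz–Thompson estimator $\widehat\tau=2Z^\top y_Z/n$ is then unbiased. The centered designs form a polytope, as do all designs, so either class can be treated by putting its vertices in the library.

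In cohort $t$, a *procedure* picks $h_t$ using its own randomness and earlier observations. It draws a fresh $Z_t\sim D_{h_t}$ and observes $(Z_t,(y_t)_{Z_t})$. After $T$ cohorts it reports an interval for $\tau_{1:T}=T^{-1}\sum_t\tau(y_t)$.

Fix $\alpha\in(0,1/2)$. The procedure is *honest* if it covers with probability at least $1-\alpha$ whenever each $y_t$ is generated from earlier tables, earlier assignments and nature's own randomness. The supermartingale argument of the source paper gives this property. Let $W_T(P)$ be the infimum of the expected width over honest procedures when the tables are i.i.d. with law $P$.

Constants $c,C>0$ may change between lines. They may depend on $n,\mathcal X,P,\alpha$ and the library, but not on $T$. Write $\{x\}$ for the fractional part of $x$, and call $\xi$ *admissible* if
$$\xi\in\mathbb Q,\qquad \xi\ge0,\qquad \{2^j\xi\}\le\xi\quad\text{for all integers }j\ge0.$$

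**Theorem 2.1 (Rate spectrum).** *For every $n$, finite $\mathcal X$, library and population $P$, there is $\kappa$ such that for all $T$,*
$$cT^{-\kappa}-T^{-1}\le W_T(P)\le CT^{-\kappa}.$$
*Taking $\kappa\le 1$, the set of exponents that occur is exactly*
$$\{1\}\cup\Big\{\frac{1+2\xi}{2+2\xi}:\ \xi\text{ admissible}\Big\}.$$
*Each occurs with $\mathcal X=\{-1,0,1\}$ and a library of centered designs.*

The values $\xi=0,\frac12,\frac23,\frac34,1$ give $\kappa=\frac12,\frac23,\frac7{10},\frac57,\frac34$. Every rational $\xi\ge1$ is admissible, and so is every $1-2^{-r}$. Taking $j=1$ excludes $\xi\in(0,\frac12)$, and taking $j=2$ excludes $\xi\in(\frac23,\frac34)$.

An admissible $\xi<1-2^{-r}$ has no $r$ consecutive ones in binary. Numbers with such an expansion form a compact null set, so the exponents below $3/4$ have closure of measure zero.

## 3 Step 1: What an audit can rule out

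Step 1 describes which allocations of cohorts to designs can support a given width.

Call two laws *equivalent* if they give $y_z$ the same distribution for every $z$. Equivalent laws have the same $W_T$. Let $S$ be the union of the supports of all laws equivalent to $P$. By averaging such laws, we may assume that $P$ has support $S$.

An observation is *ordinary* if some table in $S$ produces it, and an *alarm* otherwise. Put $f(o)=\mathbb E_P[\tau\mid o]$ for ordinary $o$, and $f(o)=0$ for alarms. For a function $g$ of observations, let $M_hg(y)=\sum_zD_h(z)g(z,y_z)$. The alarm probability, bias and squared error of design $h$ are
$$A_h=M_h\mathbf 1_{\rm alarm},\qquad B_h=M_hf-\tau,\qquad V_h(y)=\sum_zD_h(z)\big(f(z,y_z)-\tau(y)\big)^2 .$$
Call $h$ *exact* if $V_h=0$ on $S$. Exactness, and the functions $B_h,V_h$ of an exact design, depend on $P$ only through $S$.

Perturbations of $P$ lie in the cone $\mathcal C=\{\nu\in\mathbb R^{\mathcal Y}:\nu\ge0\text{ off }S\}$. With $\nu(o)=\sum_{y\to o}\nu(y)$, define
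$$\|\nu\|_h=\sum_{o=(z,\cdot)}D_h(z)|\nu(o)|=\max_{\|g\|_\infty\le1}\langle\nu,M_hg\rangle .$$

**Definition 3.1 (Feasible allocation).** Let $w\ge1$, and let $m\in\mathbb R_+^{H+1}$ be supported on exact designs. Put $\bar m_h=m_h+w^2$, $B_m=\sum_hm_hB_h$, $V_m=\sum_hm_hV_h$, and
$$\mathcal I(\nu)=\sum_h\big(\bar m_h^{1/2}\|\nu\|_h+\bar m_h\langle\nu,A_h\rangle\big).$$
The allocation $m$ is *$w$-feasible* if
$$|\langle\nu,B_m\rangle|\le w\,\mathcal I(\nu),\qquad \langle\nu,V_m\rangle\le w^2\,\mathcal I(\nu)\qquad\text{for all }\nu\in\mathcal C.\tag{1}$$
Let $N(w)$ be the supremum of $\sum_h\bar m_h$ over $w$-feasible $m$. This is nondecreasing in $w$. Put $w_T=\inf\{w\ge1:N(w)>T\}$.

Here $w$ is the target error for the total effect $T\tau_{1:T}$. Any design can be used about $w^2$ times within that target. The quantity $\mathcal I(\nu)$ measures how detectable a perturbation is, and (1) requires every harmful perturbation to be detectable.

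**Lemma 3.2 (Audit duality).** *Let $F:\mathcal Y\to\mathbb R$ and $p,q\in\mathbb R_+^{H+1}$. Then*
$$\langle\nu,F\rangle\le\sum_h\big(p_h\|\nu\|_h+q_h\langle\nu,A_h\rangle\big)\quad\text{for all }\nu\in\mathcal C$$
*if and only if there are $g_h$ with $\|g_h\|_\infty\le p_h$ and $F\le\sum_h(M_hg_h+q_hA_h)$, with equality on $S$.*

In this case we say that $(p,q)$ *audits* $F$. The budget $p$ pays for comparing frequencies, and $q$ pays for counting alarms.

## 4 Step 2: From feasible allocations to optimal intervals

Step 2 shows that feasibility is both necessary and sufficient.

**Theorem 4.1 (Lower bound for all procedures).** *For every $P$ and $T$, we have $TW_T(P)+1\ge cw_T$.*

The proof generates one data stream together with two explanations of it. Unless a feasible allocation exists, their total effects separate before either explanation can be rejected.

**Theorem 4.2 (Simultaneous attainment).** *For each $T$ and $\alpha$ there is one honest procedure with the following property. For every $P$, its expected width is at most $C\log(e/\alpha)\,w_T/T$ whenever all tables lie in $S$, with $C$ independent of $\alpha$. Its coverage holds simultaneously for all $t\le T$.*

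The lower bound lets nature react to the data only by choosing one stopping time. A union bound removes that dependence.

**Corollary 4.3 (Fixed potential outcomes).** *Among procedures with miscoverage at most $\alpha/T$ on every deterministic sequence of tables, the optimal expected width under $P$ lies between $(cw_T-1)/T$ and $C\log(eT)\,w_T/T$.*

## 5 Step 3: Which exponents are possible

Suppose a design used $m$ times is audited by one used $m'$ times. Condition (1) suggests four possible limits.

| Error to be controlled | Audit by frequencies | Audit by alarms |
|---|---|---|
| Bias | $m\lesssim w\sqrt{m'}$ | $m\lesssim wm'$ |
| Variance | $m\lesssim w^2\sqrt{m'}$ | $m\lesssim w^2m'$ |

Write $m=w^{2+2\zeta}$ and $m'=w^{2+2\zeta'}$. A tight limit makes $\zeta'$ one of $2\zeta$, $2\zeta-1$, $\zeta-\frac12$ and $\zeta-1$. No auditor is used more often than the most-used design, which is the origin of admissibility. The next theorem shows that joint audits and cancellation of biases create no other exponents.

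**Theorem 5.1 (Arithmetic obstruction).** *There is $k\in[2,\infty]$ such that $N(w)\le(Cw)^k$ and $N(Cw)\ge w^k$ for all $w\ge2$. If $k<\infty$, then $k=2+2\xi$ for an admissible $\xi$.*

Hence $w_T\asymp T^{1/k}$, and the exponent in Theorem 2.1 is $\kappa=1-1/k$.

## 6 Step 4: Every admissible exponent occurs

**Theorem 6.1 (Realization).** *Let $k=\infty$, or let $k=2+2\xi$ with $\xi$ admissible. Some population with outcomes in $\{-1,0,1\}$ and some centered library have this value of $k$.*

The construction uses independent groups of 15 units, called gadgets. Each holds three bits satisfying $\theta=u-v$, where $\theta$ is its contribution to $n\tau$. One design infers $\theta$ from $(u,v)$, another checks the relation, and the remaining designs other than $D_0$ read $\theta$ directly. Adding one state to a gadget changes its audit from alarms to frequencies. We connect the gadgets according to the binary expansion of $\xi$.

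Theorems 4.1, 4.2, 5.1 and 6.1 together prove Theorem 2.1.

## 7 Examples: matched pairs with zero risk

Take $n=2$ and $\mathcal X=\{-1,0,1\}$, and write tables as $(a_1,a_2,b_1,b_2)$. The *twin population* is uniform on $(s,s,s',s')$ with $s,s'\in\{-1,1\}$. The *mixed population* is uniform on
$$(1,1,0,0),\quad(-1,-1,0,0),\quad(1,-1,-1,1),\quad(-1,1,1,-1).$$
Both satisfy $a_1+b_1=a_2+b_2$, so treating one unit per pair gives $\widehat\tau=\tau$.

**Proposition 7.1 (Paired rates).** *The exponents $\kappa$ are as follows.*

| Population | All centered designs | All designs |
|---|---|---|
| Twin | $3/4$ | $3/4$ |
| Mixed | $2/3$ | $5/7$ |

On both populations the source paper's interval can be shortened by a power of $T$, and these exponents are the limits. On the mixed population, insisting on treatment probability exactly one half costs a factor of order $T^{1/21}$.

## 8 Discussion

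Designs with the same risk, even zero risk, can differ by powers of $T$ in the precision that can be certified. The difference depends on which other designs are available to check them.

Rates faster than $T^{-1/2}$ require an exact design, so they describe structured populations. We do not control how the constants or the computation grow with $n$. For fixed potential outcomes at a constant miscoverage level, our upper bounds apply, but we prove no matching lower bound. We also leave open which exponents remain when the library must contain every centered design.

## References

- Anonymous (2027). When comparison is easier than evaluation: Learning better randomization designs. ICLR submission.
- P. M. Aronow, D. P. Green and D. K. K. Lee (2014). Sharp bounds on the variance in randomized experiments. *Annals of Statistics* 42.
- D. L. Donoho and R. C. Liu (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19.
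- C. Harshaw, J. A. Middleton and F. Sävje (2026). Optimized variance estimation under interference and complex experimental designs. *JASA*.
- A. J. Hoffman (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics* 49.
- P. Hull (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.
- E. Knill, Y. Zhang and P. Bierhorst (2017). Quantum randomness generation by probability estimation with classical side information. arXiv:1709.06159.
- T. Lattimore (2022). Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. arXiv:2202.10997.
- T. Lattimore and C. Szepesvári (2019). Cleaning up the neighborhood: A full classification for adversarial partial monitoring. arXiv:1805.09247.
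- M. G. Low (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.
- W. Parry (1960). On the β-expansions of real numbers. *Acta Math. Acad. Sci. Hungar.* 11.
- Y. Polyanskiy and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- R. J. Sandoval, S. Balakrishnan, A. Feller, M. I. Jordan and I. Waudby-Smith (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.
- E. Specker (1960). Die Logik nicht gleichzeitig entscheidbarer Aussagen. *Dialectica* 14.
- T. Sudijono, E. Dobriban and E. Tchetgen Tchetgen (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.
- Y. Zhang, A. Seshadri and E. Knill (2026). An efficient method for spot-checking quantum properties with sequential trials. arXiv:2602.08114.

## A Relation to existing paradigms

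**Design-based inference.** Howard et al. (2021) give confidence sequences for running treatment effects. Sandoval et al. (2026) obtain the optimal worst-case dependence of interval width on the treatment probability. Aronow et al. (2014) and Harshaw et al. (2026) sharpen variance bounds for a given design. Hull (2026) and Sudijono et al. (2026) optimize worst-case risk over designs and estimators. We instead optimize width at each population, jointly over adaptive designs and intervals.

**Duality and spot checks.** Bounding expected length at one law by requiring coverage at nearby laws follows Low (1997). Donoho and Liu (1991) characterize rates through a modulus of continuity, and Polyanskiy and Wu (2019) derive such characterizations by convex duality. Their observation mechanism is fixed. The exponential factors in Lemma C.2 are estimation factors in the sense of Knill et al. (2017) and Zhang et al. (2026), the closest precedents for our upper bound. In our problem the auditing designs may themselves need audits, which produces the spectrum.

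**Classifying rates.** Finite partial-monitoring games have only four minimax regret exponents (see Lattimore and Szepesvári, 2019), while infinite outcome spaces allow a continuum (Lattimore, 2022). Here finite problems already give infinitely many exponents and infinitely many gaps. For $\xi<1$, admissibility says that a binary sequence dominates its shifts, a condition familiar from Parry (1960). The gadgets use standard parity secret sharing and Specker's (1960) idea of three bits that can be read only in pairs.

## B Proof of audit duality

*Proof of Lemma 3.2.* The functions satisfying the second condition form the sum of two sets. One is the compact convex set $\{\sum_h(M_hg_h+q_hA_h):\|g_h\|_\infty\le p_h\}$. The other is the closed cone of nonpositive functions vanishing on $S$. The sum is closed and convex. Its support function equals the right side of the first condition on $\mathcal C$ and is infinite elsewhere. Separation gives the equivalence. ∎

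## C Proofs for optimal intervals

### C.1 The lower bound

For $\lambda>0$ and a law $Q\ge P/2$, define on ordinary observations
$$r^\pm_Q(o)=\frac1{P(o)}\sum_{y\to o}Q(y)e^{\pm\lambda(\tau(y)-f(o))},\qquad \phi_h^\pm(Q)=\sum_{o=(z,\cdot)\text{ ordinary}}D_h(z)P(o)\log r_Q^\pm(o).$$

**Lemma C.1.** *Suppose an honest procedure has expected width $\ell/T$ under $P$. There are $\lambda\le1/4$ with $1/\lambda\le C(\ell+1)$, and numbers $n_h\ge0$ summing to $T$, such that*
$$\sum_hn_h\big(\phi_h^+(Q^+)+\phi_h^-(Q^-)\big)\le1\quad\text{for all laws }Q^\pm\ge P/2.\tag{2}$$

*Proof.* Choose $\eta\in(0,1)$ with $\beta=1-2\alpha-\sqrt\eta-\eta>0$. Put $d=(\ell+1)/\beta$ and $\lambda=\eta/(d+4)$. Each $\phi_h^\pm$ is continuous and concave on a compact convex set. If no $(n_h)$ satisfies (2), the minimax theorem gives $Q^\pm$ with
$$\phi_h^+(Q^+)+\phi_h^-(Q^-)>1/T\quad\text{for every }h.$$

Define a law $\mathsf R$ for the procedure and two sequences of tables. The procedure draws $Z_t$ as usual, and $o_t$ is drawn as under $P$. Then $y_t^+$ and $y_t^-$ are drawn independently among the tables producing $o_t$, with weights $Q^\pm(y)e^{\pm\lambda\tau(y)}$. Let
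$$G_t=\sum_{s\le t}\big(\tau(y_s^+)-\tau(y_s^-)\big),\qquad \sigma=T\wedge\min\{t:G_t\ge d\}.$$
After time $\sigma$, use a common table $y_t^+=y_t^-\sim P$ instead. Under $\mathsf R$ the procedure's data have their law under $P$.

Define $\mathsf Q^+$ in the same way, except that up to time $\sigma$ the table $y_t^+$ is drawn from $Q^+$ and produces $o_t$. The table $y_t^-$ is drawn from the same kernel as before, with $y_t^-=y_t^+$ after an alarm. Define $\mathsf Q^-$ symmetrically. Under $\mathsf Q^\pm$, honesty applies to the sequence $(y_t^\pm)$.

The likelihood ratio of $\mathsf R$ to $\mathsf Q^\pm$ is
$$\prod_{t\le\sigma}\frac{e^{\pm\lambda(\tau(y_t^\pm)-f(o_t))}}{r^\pm_{Q^\pm}(o_t)} .$$
Since $G_\sigma\le d+4$,
$$\mathrm{KL}(\mathsf R\|\mathsf Q^+)+\mathrm{KL}(\mathsf R\|\mathsf Q^-)\le\lambda\mathbb E_{\mathsf R}G_\sigma-\mathbb E_{\mathsf R}\sigma/T\le\eta-\mathbb E_{\mathsf R}\sigma/T .$$
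Thus $\mathsf R(\sigma=T)\le\eta$. By Pinsker's inequality, the two total variation distances sum to at most $\sqrt\eta$. With $\mathsf R$-probability at least $\beta$, the interval therefore contains both average effects and $G_\sigma\ge d$. This gives $\ell\ge\beta d=\ell+1$, a contradiction. ∎

*Proof of Theorem 4.1.* Take $\lambda$ and $(n_h)$ from Lemma C.1, and put $w=1/\lambda$. For $|x|\le1$ we have $e^x\ge1+x+x^2/3$, so
$$r_P^\pm(o)\ge1+\lambda^2\mathrm{Var}_P(\tau\mid o)/3.$$
Hence $\phi_h^\pm(P)\ge0$ for every $h$, and $\phi_h^\pm(P)\ge c\lambda^2$ if $h$ is not exact. From (2),
$$n_h\le Cw^2\ \text{ for nonexact }h,\qquad \sum_hn_h\phi_h^\pm(Q)\le1\ \text{ for all }Q\ge P/2.\tag{3}$$
Set $m_h=n_h$ for exact $h$ and $m_h=0$ otherwise. We show that $m$ is $Cw$-feasible.

*Small perturbations.* Let $\nu\in\mathcal C$ have total mass zero, $\mathcal I(\nu)\le1$ and $\|\nu\|_1\le c_0$. For small $c_0$, the law $Q=P+\nu$ satisfies $Q\ge P/2$. Then $r=r_Q^\pm\ge1/2$, and so $\log r\ge(r-1)-(r-1)^2$.

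Expand the exponential as above, and note that it is at most $3$ on alarms. The term $r-1$ contributes to $\phi_h^\pm(Q)$ at least
$$\langle Q,\ \mp\lambda B_h+\lambda^2V_h/3-3A_h\rangle.\tag{4}$$

Suppose $h$ is exact. Then $Q$ may be replaced by $\nu$ in (4). For the ordinary observations of $h$,
$$P(o)(r(o)-1)=\nu(o)+\sum_{y\to o,\ y\notin S}\nu(y)\big(e^{\pm\lambda(\tau(y)-f(o))}-1\big).$$
By Cauchy–Schwarz, the average of $(r-1)^2$ is at most $C\|\nu\|_h^2+Cc_0\lambda^2\langle\nu,V_h\rangle$. For small $c_0$, the bound $\mathcal I(\nu)\le1$ now gives
$$m_h\phi_h^\pm(Q)\ge m_h\langle\nu,\mp\lambda B_h+\lambda^2V_h/4\rangle-C .$$

Suppose $h$ is not exact. The bound $\mathcal I(\nu)\le1$ gives $\|\nu\|_h,\|\nu\|_0\le\lambda$ and $\langle\nu,A_h\rangle\le\lambda^2$. Since $\langle P,B_h\rangle=0$ and $\tau=M_0\widehat\tau$,
$$|\langle Q,B_h\rangle|\le2\|\nu\|_h+2\|\nu\|_0\le4\lambda.$$
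Also $P(o)|r(o)-1|\le|\nu(o)|+8\lambda$. Therefore $\phi_h^\pm(Q)\ge-C\lambda^2$, and $n_h\phi_h^\pm(Q)\ge-C$.

Summing over $h$ in (3), for both signs, and using $\langle\nu,V_m\rangle\ge0$ yields
$$|\langle\nu,B_m\rangle|\le Cw,\qquad\langle\nu,V_m\rangle\le Cw^2.\tag{5}$$

*General perturbations.* Let $\nu\in\mathcal C$ satisfy only $\mathcal I(\nu)\le1$. Hoffman's (1952) bound says that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. It gives $\nu^0\in\mathcal C$ with $\|\nu^0\|_0=0$ and $\|\nu-\nu^0\|_1\le C\|\nu\|_0\le C$.

Since $D_0$ has full support, $P+\epsilon\nu^0$ is a law equivalent to $P$ for small $\epsilon>0$. By the definition of $S$, the vector $\nu^0$ vanishes off $S$. Put
$$\nu'=\nu-\nu^0-\langle\nu,1\rangle P.$$
This has mass zero and agrees with $\nu$ off $S$. Since $|\langle\nu,1\rangle|\le\|\nu\|_h$ for every $h$, it satisfies $\mathcal I(\nu')\le2$ and $\|\nu'\|_1\le C$. Applying (5) to a small constant multiple of $\nu'$ proves (5) for $\nu$.

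By homogeneity, $m$ is $Cw$-feasible. Moreover $T\le\sum_hm_h+Cw^2$ by (3). Enlarging $C$ gives $N(Cw)>T$, so $w_T\le C(\ell+1)$. ∎

### C.2 The upper bound

**Lemma C.2.** *Let $m$ be $w$-feasible and let $\bar N=\sum_h\bar m_h$. For $\lambda=c/w$, there are a randomized choice of design and observable scores $\psi^\pm\in[-1,1]$ such that*
$$\mathbb Ee^{\pm\lambda\tau(y)-\psi^\pm}\le1\quad(y\in\mathcal Y),\qquad \mathbb E(\psi^++\psi^-)\le(H+1)/\bar N\quad(y\in S).$$

*Proof.* Choose $h$ with probability $\bar m_h/\bar N$. With conditional probability $m_h/\bar m_h$, set $X=f(o)$. Otherwise set $X=(H+1)\widehat\tau$ if $h=0$, and $X=0$ if $h\ne0$. For a constant $K$ and every table,
$$|X|,\,|X-\tau|\le K,\qquad\mathbb E(X-\tau)=B_m/\bar N,\qquad\mathbb E(X-\tau)^2\le(V_m+Kw^2)/\bar N.$$

Take $c$ so small that $2cK\le1$, $2c+4c^2\le1/8$ and $4c^2K\le1/4$. Put $F^\pm=\mp2\lambda B_m+4\lambda^2V_m$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
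$$\mathbb Ee^{\pm2\lambda(\tau-X)}\le1+(F^\pm+1/4)/\bar N .$$
By (1), the budgets $(\bar m_h^{1/2}/8,\ \bar m_h/8)$ audit $F^\pm$. Take $g_h^\pm$ from Lemma 3.2 and set
$$s^\pm=\frac{g_h^\pm(o)}{\bar m_h}+\frac{\mathbf 1_{\rm alarm}(o)}8+\frac1{4\bar N},\qquad\psi^\pm=\pm\lambda X+\frac{s^\pm+(s^\pm)^2}2 .$$
Then $|s^\pm|\le1/2$, and $\mathbb Es^\pm\ge(F^\pm+1/4)/\bar N$ with equality on $S$.

For $|s|\le1/2$ we have $e^{-s-s^2}\le1-s$. The arithmetic–geometric mean inequality gives
$$\mathbb Ee^{\pm\lambda\tau-\psi^\pm}\le\tfrac12\mathbb Ee^{\pm2\lambda(\tau-X)}+\tfrac12\mathbb E(1-s^\pm)\le1.$$
On $S$ there are no alarms and $F^\pm=0$. There $\mathbb Es^\pm=1/(4\bar N)$ and $\mathbb E(s^\pm)^2\le(H+1)/(32\bar N)+1/(8\bar N^2)$, which proves the second claim. ∎

*Proof of Theorem 4.2.* Only finitely many sets $S$ arise as $P$ varies; let $L$ be their number. For each, let $j_S$ be the least $j\ge0$ with $2^j>w_T(S)$. For every $j\ge j_S$, Lemma C.2 supplies a rule with $w=2^j$ and $\bar N>T$.

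Run stages $j=0,1,\dots$ until the cohorts are exhausted. Stage $j$ has one epoch for each $S$ with $j_S\le j$. An epoch repeats its rule until its running sum $U$ of $\psi^++\psi^-$ reaches $4(H+2)$. Give each epoch of stage $j$ the level
$$\alpha_j=\frac{\alpha}{3L^2}\sum_S2^{-|j-j_S|}.$$
These levels sum to at most $\alpha$ over all epochs.

Within an epoch, the two processes $\exp\sum_t(\pm\lambda\tau(y_t)-\psi_t^\pm)$ are nonnegative supermartingales starting at one. By Ville's inequality, with conditional probability at least $1-\alpha_j$,
$$\pm\lambda\sum_t\tau(y_t)\le\sum_t\psi_t^\pm+\log(2/\alpha_j)$$
throughout the epoch. Add these bounds across epochs and divide by the number of cohorts so far. The resulting intervals are honest simultaneously over time.

Now suppose all tables lie in $S$. Since $U\le4(H+2)+2$ in every epoch, stage $j$ adds at most $C2^j(\log(e/\alpha)+|j-j_S|)/T$ to the final width.

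Consider the epoch for $S$ in a stage $j\ge j_S$, conditional on its start. At its end, possibly the horizon, Lemma C.2 gives $\mathbb EU\le H+1$. Cauchy–Schwarz applied to the two supermartingales gives $\mathbb Ee^{-U/2}\le1$. Since $\max(-U,0)\le e^{-U/2}$, we obtain $\mathbb E\max(U,0)\le H+2$. The threshold is therefore reached with probability at most $1/4$.

Stage $j_S+i$ is thus reached with probability at most $4^{-i}$. Summing over stages bounds the expected width by $C\log(e/\alpha)2^{j_S}/T$, and $2^{j_S}\le2w_T$. ∎

*Proof of Corollary 4.3.* The upper bound is Theorem 4.2 at level $\alpha/T$. For the lower bound, honesty was used only under $\mathsf Q^\pm$ in Lemma C.1. On $\{\sigma=s\}$, that law agrees with the law that switches from $Q^\pm$ to $P$ at the deterministic time $s$. The latter draws its tables independently of the procedure, so its miscoverage is at most $\alpha/T$. Summing over $s$ bounds the miscoverage under $\mathsf Q^\pm$ by $\alpha$. ∎

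## D Proof of the arithmetic obstruction

*Proof of Theorem 5.1.* Let $\mathcal K$ be the set of nonnegative vectors $(m,p^1,q^1,p^2,q^2)$ such that:

- $m$ is supported on exact designs;
- $(p^1,q^1)$ audits both $B_m$ and $-B_m$;
- $(p^2,q^2)$ audits $V_m$.

By Lemma 3.2, $\mathcal K$ is a projection of a polyhedral cone, so it has finitely many generators. Label the coordinate $p_h^i$ by $(h,i,\frac12)$ and $q_h^i$ by $(h,i,1)$. Then $m$ is $w$-feasible exactly when it extends to a point of $\mathcal K$ whose coordinates $(h,i,\beta)$ are at most $w^i\bar m_h^\beta$.

Discard generators whose $m$-part is zero, since they only increase budgets. Say that a generator $r$ *uses* $h$ if its coordinate $m_h$ is positive, and *needs* $(h,i,\beta)$ if that coordinate is positive. Given numbers $\gamma_r\in[-\infty,\infty)$, put
$$e_h(\gamma)=\max\big(2,\ \max_{r\text{ uses }h}\gamma_r\big).$$
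Call $\gamma$ a *solution* if
$$\gamma_r\le i+\beta e_h(\gamma)\quad\text{whenever $r$ needs }(h,i,\beta).\tag{6}$$
The constant vector $2$ is a solution. Let $k$ be the supremum of $\max_he_h(\gamma)$ over solutions.

*Growth of $N$.* For a solution $\gamma$, the point $\sum_rw^{\gamma_r}r$ has $\bar m_h\ge cw^{e_h}$. Its coordinate $(h,i,\beta)$ is at most $Cw^{i+\beta e_h}$. Its allocation is therefore $Cw$-feasible, and $N(Cw)\ge cw^k$.

Conversely, suppose $\sum_rc_rr$ witnesses $w$-feasibility. Write $c_r=W^{\gamma_r}$ with $W=C_1w$. All generators are nonnegative, so whenever $r$ needs $(h,i,\beta)$,
$$c_r\le Cw^i\bar m_h^\beta\le Cw^iW^{\beta e_h}\le W^{i+\beta e_h},$$
provided $C_1$ is large. Thus $\gamma$ is a solution and $N(w)\le CW^k$. Rescaling $w$ absorbs the leading constants in both bounds.

*Admissibility.* Suppose $k<\infty$. The right side of (6) is monotone in $\gamma$, so the coordinatewise supremum $\gamma^*$ of all solutions is a solution. Each generator has a tight constraint at $\gamma^*$, since otherwise its coordinate could be raised.

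Put $\xi=k/2-1$ and
$$E=\{0\}\cup\{e_h(\gamma^*)/2-1:\ 0\le h\le H\}.$$
This finite subset of $[0,\xi]$ contains $\xi$. By tightness, every nonzero $\zeta\in E$ has a successor in $E$ among
$$2\zeta,\qquad2\zeta-1,\qquad\zeta-\tfrac12,\qquad\zeta-1 .$$

Start from $\zeta\in E$ with $2\zeta\notin\mathbb Z$ and follow successors. Steps of the last two kinds cannot reach zero and cannot continue forever. The first step of another kind produces an element congruent to $2\zeta$ modulo one. If instead $2\zeta\in\mathbb Z$, then $0$ is such an element.

The fractional parts of $E$ are therefore closed under doubling modulo one. Each $\{2^j\xi\}$ is the fractional part of a number in $[0,\xi]$, so it is at most $\xi$. These fractional parts take finitely many values, so $\xi$ is rational. ∎

## E Proof of realization

*Proof of Theorem 6.1.* For $k=2$, take $n=1$, the uniform population and the library $\{D_0\}$. No design is exact. For $k=\infty$, take a point mass. Then $|B_0|+V_0\le CA_0$, so every allocation is feasible for large $w$.

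Now let $\xi>0$ be admissible. Define $x'=x-1$ for $x\ge1$, and $x'=2x$ for $0\le x<1$. Let $O$ be the set of nonzero points in the orbit of $2\xi$. It is finite because $\xi$ is rational and the orbit is bounded. Each doubling produces a number $2\{2^j\xi\}$, so $\max O=2\xi$. We use one gadget and one design $D_x$ for each $x\in O$, together with $D_0$.

*Gadgets.* A *box* consists of three units. Its treated or control side *stores* a bit by listing a permutation of $(-1,0,1)$ with that parity. Two entries determine the bit, while one entry is compatible with either value.

A gadget has five boxes. A table in state $(\theta,u,v)\in\{0,1\}^3$ has the following contents.

| Boxes | Treated sides | Control sides |
|---|---|---|
| 1, 2, 3 | store three bits with parity $u$ | box 1 lists a vector in $\{-1,0\}^3$ with sum $-\theta$; boxes 2 and 3 store $\theta$ |
| 4, 5 | store two bits with parity $v$ | both store $u$ |

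The gadget contributes $\theta$ to $n\tau$. Let $P_{\theta uv}$ be uniform on its tables in that state.

Gadget $x$ is *open* if $x\ge1$, with regular states $110$ and $011$. It is *masked* if $x<1$, with the additional regular state $000$. All regular states satisfy $\theta=u-v$. We call $010$ the *defect*. Under $P$, gadgets are independent, states are uniform among the regular ones, and tables are uniform given the state. An observation is ordinary exactly when its restriction to every gadget is ordinary.

*Designs.* The following modes assign each box as a whole.

- *Neutral:* boxes 1–3 receive a uniform nonconstant sign pattern. Independently, boxes 4 and 5 receive opposite fair signs.
- *Auditing:* as in neutral mode, except that boxes 4 and 5 receive independent fair signs.
- *Exposed:* all five boxes receive one common fair sign.

Design $D_x$ treats the gadgets independently. It exposes gadget $x$, audits each gadget $s$ with $s'=x$, and is neutral elsewhere. This is well defined because $x'\ne x$.

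Each $D_x$ is centered. On regular states it determines the effect, since neutral and auditing modes read $\theta$, while exposed mode reads $\theta$ or $(u,v)$. The design $D_0$ is not exact, because treating only boxes 1–3 cannot separate $110$ from $011$.

*Tables without alarms.* Call a gadget table *well formed* if all sides have the prescribed format and the control sides of boxes 1–3 show the same bit $\theta$. On any other table, neutral and auditing modes raise an alarm with positive probability.

Suppose no assignment raises an alarm. Treating only boxes 1–3 shows that boxes 4 and 5 store $u$, so the table has a state. Each of the pairs $(u,v)$, $(\theta,u)$ and $(\theta,v)$ can be read and must occur in a regular state. This leaves the regular states and, in a masked gadget only, the defect.

Conversely, a masked defect raises no alarm under any assignment, including those that split boxes. Call a side *hidden* if at most one of its entries is observed. Each box has exactly one hidden side, and a bit stored there can be flipped without changing the observation. There are three cases.

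1. The control sides of boxes 1–3 are all hidden. Changing $\theta$ gives state $110$; in box 1, place $-1$ in an unobserved entry.
2. A treated side of box 4 or 5 is hidden. Flipping it gives state $011$.
3. Otherwise, a treated side among boxes 1–3 and both control sides of boxes 4 and 5 are hidden. Flipping these three gives state $000$.

For an arbitrary table, define $\Delta_x=u-v-\theta$ on gadget $x$. Here $u$ is read from the control side of box 4, $v$ from the treated sides of boxes 4 and 5, and $\theta$ from the control side of box 2. Invalid sides are read as zero. On tables with $A_0=0$, the function $\Delta_x$ is the indicator of the defect.

Inverse-probability weighting writes $\Delta_x=M_hg$ for $h=x'$ and for $h=0$. Every law equivalent to $P$ therefore has $\mathbb E\Delta_x=0$ and no alarms. Hence $S$ is the support of $P$, and each $D_x$ is exact.

*A feasible allocation.* We claim that
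$$|B_x|+V_x\le\begin{cases}C(A_x+A_{x'}),&x\text{ open},\\ C\Delta_x+C'A_0,&x\text{ masked}.\end{cases}\tag{7}$$

In the open case, suppose $A_x=A_{x'}=0$. All gadgets are then well formed, and those other than $x$ are decoded correctly. On gadget $x$, the auditor forces $\theta=1-v$ and exposed mode forces $u=1$, so it too is decoded correctly.

In the masked case, if $A_0=0$, only a defect in gadget $x$ causes an error. In both cases the finitely many remaining tables have positive alarm probability, so large constants give (7).

Both sides of (7) vanish on $S$, so the inequality can be paired with any $\nu\in\mathcal C$. Take $m_x=w^{2+x}$ and $m_0=0$. For open $x$ we have $m_x\le w\min(\bar m_x,\bar m_{x'})$. For masked $x$ we have $m_x\le w\bar m_{x'}^{1/2}$ and $m_x\le w^3=w\bar m_0$. Thus $m$ is $Cw$-feasible, and $k\ge2+2\xi$.

*No larger allocation is feasible.* Let $m$ be $w$-feasible. Let $\nu_x\in\mathcal C$ be the product of $P_{010}-P_{011}$ on gadget $x$ with the regular laws on the other gadgets.

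Neutral mode sees only one of the two bits defining $v$, so designs outside $\{0,x,x'\}$ neither detect $\nu_x$ nor acquire bias. Design $x$ raises no alarm and has $\langle\nu_x,B_x\rangle=1/(2n)$. If $x$ is masked, no design raises an alarm and $D_{x'}$ decodes correctly. If $x$ is open, the bias term of $D_{x'}$ is at most $Cm_{x'}$ in absolute value.

Since $\bar m_0=w^2\le\bar m_{x'}$, condition (1) gives
$$m_x\le Cw\big(\bar m_x^{1/2}+\bar m_{x'}^{\beta_x}\big),$$
where $\beta_x=1$ for open $x$ and $\beta_x=1/2$ for masked $x$. Absorbing the first term gives $\bar m_x\le Cw\,\bar m_{x'}^{\beta_x}$.

Put $\rho_x=\bar m_x/w^{2+x}$. Then $\rho_0=1$ and $\rho_x\le C\rho_{x'}^{\beta_x}$. The orbit either reaches $0$ or enters a cycle containing a masked gadget. In both cases every $\rho_x$ is bounded. Hence $N(w)\le Cw^{2+2\xi}$. ∎

## F Proof for matched pairs

*Proof of Proposition 7.1.* Centered designs on two units are mixtures of the pair design $D_\times$ and the common-sign design. For both populations, only $D_\times$ is exact in this library. Its function $f$ equals $\widehat\tau$ on ordinary observations, so $|B_\times|\le CA_\times$.

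The unrestricted library consists of $D_0$ and the four deterministic assignments. There, likewise, $|B_{+-}+B_{-+}|\le C(A_{+-}+A_{-+})$.

*Twin population.* Every table outside the support can raise an alarm. So $S$ is the support and $V_\times\le CA_0$. The allocation $m_\times=w^4$ is therefore $Cw$-feasible.

In the unrestricted library only $+-$ and $-+$ are exact. Let $\nu$ be the uniform law on $\{-1,1\}^4$ minus $P$. Neither exact design detects $\nu$, and both have $\langle\nu,V_h\rangle>0$. Since $\mathcal I(\nu)\le Cw^2$, condition (1) gives $\sum_hm_h\le Cw^4$. Enlarging the set of designs cannot increase $W_T$, so $k=4$ for both libraries.

*Mixed population.* The only tables outside the support that raise no alarm are $(1,-1,0,0)$ and $(-1,1,0,0)$. Among tables without alarms, their indicator is
$$\Delta=\mathbf 1\{a_1\ne a_2\}-\mathbf 1\{b_2\ne0\}.$$
This is unbiasedly estimable from $D_0$, or from $++$ and $+-$ together. So $S$ is the support, and every exact design satisfies $V_h\le C\Delta+C'A_0$.

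Let $\nu$ put mass $1$ on each of those two tables, and mass $-1$ on each of $(1,1,0,0)$ and $(-1,-1,0,0)$. It raises no alarms. The assignments $+-$ and $-+$ do not detect it, and both have $\langle\nu,V_h\rangle>0$.

For centered designs, $\nu$ forces $m_\times\le Cw^3$. The audit through $\Delta$ makes $m_\times=w^3$ feasible at scale $Cw$. Hence $k=3$.

For unrestricted designs, $++$ is also exact, with $f=(a_1+a_2)/2$. This value is correct on all tables without alarms, so $|B_{++}|+V_{++}\le CA_0$. Hence
$$m_{++}=w^3,\qquad m_{+-}=m_{-+}=w^{7/2}$$
is $Cw$-feasible.

Conversely, let $m$ be $w$-feasible and put $\bar N=\sum_h\bar m_h$. The table $(1,1,1,1)$ raises no alarm under the three exact assignments, and among them it biases only $++$. Applying (1) to its point mass gives
$$m_{++}\le Cw(\bar N^{1/2}+w^2).$$
Applying (1) to $\nu$ gives $m_{+-}+m_{-+}\le Cw^2\bar m_{++}^{1/2}$. Together these imply
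$$\bar N\le C\big(w^{7/2}+w\bar N^{1/2}+w^{5/2}\bar N^{1/4}\big),$$
so $\bar N\le Cw^{7/2}$. Thus $k=7/2$ and $\kappa=5/7$. ∎
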